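\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\Tr{\mathrm{Tr}}
\def\Det{\mathrm{Det}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\D{\mathbf{D}}
\def\X{\mathsf{X}}

\begin{document}

\title{When the averaged characteristic polynomial determines the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $N\times N$ Gaussian matrix with an arbitrary mean and $\E\,\Tr XX^\dagger=O(N)$. Suppose that the operator norm of its covariance tends to zero, at any rate, and that the noise is a sum of $O(N)$ independent Gaussian matrices of bounded rank. We prove that the eigenvalue distribution of $X$ is asymptotically $(4\pi N)^{-1}\Delta\log\E|\det(z-X)|^2$. The rank condition can be relaxed but not dropped. For independent entries with vanishing variances we evaluate this average and show that the spectrum follows the Brown measure of the corresponding free model, for every source and variance profile with the above normalization. Here the standardized entries may also be non-Gaussian, with bounded densities and fourth moments. No lower bound on the variances, irreducibility condition or least singular value estimate is used. For correlated entries the free prediction can be wrong while the averaged polynomial remains right.
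\end{abstract}

\maketitle

\section{Introduction}

Averages of characteristic polynomials are among the few quantities of a non-Hermitian random matrix that can be computed at finite size. Building on Dyson's Brownian motion \cite{DYSON} and on \cite{BGNTW}, Grela \cite{GRELA} obtained them from heat equations in auxiliary variables, for Gaussian models with external sources, correlated entries and matrix products. One computes them in order to learn where the eigenvalues are. For an $N\times N$ random matrix $X$ put
\begin{align}
U(z)=\frac1N\log|\det(z-X)|^2,\qquad \overline U(z)=\frac1N\log\E|\det(z-X)|^2 .
\end{align}
Both functions are subharmonic and behave as $\log|z|^2$ at infinity, so
\begin{align}
\mu_X=\frac{1}{4\pi}\Delta U,\qquad \nu_X=\frac1{4\pi}\Delta\overline U
\end{align}
are probability measures. The first is the empirical eigenvalue distribution. The second is what the diffusion method delivers. Identifying them exchanges a logarithm with an average, and this can fail. For a diagonal matrix of standard complex Gaussians, $\overline U=\log(1+|z|^2)$, whereas $\mu_X$ tends to the Gaussian law.

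Rigorous results on $\mu_X$ usually rest on lower bounds for the small singular values of $z-X$. This approach covers i.i.d.\ noise with a source \cite{SNIADY,TAOVU}, variance profiles that are bounded below or robustly irreducible \cite{AEK,CHNR}, decaying nondegenerate correlations \cite{ALTKRUGER}, and quadratic polynomials in Ginibre matrices \cite{CGH}. Band matrices were treated in \cite{JJLO,TIKHOMIROV,HAN1} under growth conditions on the width; see \cite{HAN2} for recent work on Gaussian block band models. For a general Gaussian matrix, a small covariance norm makes the singular value distribution agree with free probability \cite{BBVH}, but this does not control the eigenvalues.

We show that $\mu_X-\nu_X\to0$ for Gaussian matrices with $\E\,\Tr XX^\dagger=O(N)$ under two conditions: the covariance norm tends to zero, and the noise splits into $O(N)$ independent Gaussian pieces of bounded rank (Theorem \ref{main} and Corollary \ref{spec}). The source is arbitrary and the covariance may be degenerate. For independent entries we also evaluate $\nu_X$. This gives the asymptotic spectrum for every normalized source and profile with vanishing variances, also for non-Gaussian entries with bounded standardized densities and fourth moments (Theorem \ref{brown}). To our knowledge, both statements are new in this generality.

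The closest earlier comparisons of $U$ with $\overline U$ concern estimators of the permanent. Barvinok \cite{BARVINOK} proved that the squared determinant of a matrix with independent centered Gaussian rows is typically within a factor $e^{O(N)}$ of its mean. For independent entries, the factor $e^{o(N)}$ was obtained in \cite{FRZ,RZ} under lower bounds or expansion conditions on the variances.

In Sec.~2 we prove the general theorem by letting the matrix diffuse. Sec.~3 lists standard models to which it applies. Sec.~4 solves the case of independent entries and gives two counterexamples. Throughout, $\|\cdot\|$ applied to a matrix is the Hilbert--Schmidt norm, and $C$ is a constant that depends only on its subscripts and may change from line to line.

\section{Diffusion from the averaged to the typical determinant}

Every Gaussian matrix, real or complex, can be written as
\begin{align}
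X=A+Y(g),\qquad Y(x)=\sum_{i=1}^m x_iA_i,
\end{align}
where $A,A_i\in\C^{N\times N}$ are deterministic and $g$ is a standard Gaussian vector in $\R^m$. We describe it by four numbers $K,v,M,r$.
\begin{itemize}
\item[(H1)] $\E\|X\|^2\le KN$, where $K\ge1$.
\item[(H2)] $\|Y(x)\|\le v|x|$ for all $x\in\R^m$, where $0<v\le e^{-1}$. Equivalently, the covariance of $X$, viewed as a vector in $\R^{2N^2}$, has operator norm at most $v^2$.
\item[(H3)] The indices $1,\dots,m$ split into $M$ blocks such that $\mathrm{rank}\,Y(x)\le r$ whenever $x$ is supported in one block, where $r\ge 1$.
\end{itemize}
The small parameter is
\begin{align}
\label{eps}
\epsilon=\frac{\log\big(r^2(1+M/N)L\big)}{L},\qquad L=\log v^{-2}.
\end{align}
If $r$ and $M/N$ are bounded, then $\epsilon\to0$ as soon as $v\to0$. More generally, they may grow as $v^{-o(1)}$.

\begin{theorem}
\label{main}
Assume (H1)--(H3), $\epsilon\le1$ and $\E|\det X|^2>0$. Then
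\begin{align}
0\le\log\E|\det X|^2-\E\log|\det X|^2\le C\epsilon\Lambda,\qquad \Lambda=N\log(10K)-\log\E|\det X|^2 .
\end{align}
\end{theorem}

\begin{corollary}
\label{spec}
Assume (H1)--(H3) and $\epsilon\le1$. For every smooth $f$ supported in $\{|z|\le R\}$,
\begin{align}
\E\left|\int f\,d\mu_X-\int f\,d\nu_X\right|\le C_{K,R}\,\sup|\Delta f|\left(\epsilon+\frac1N\right).
\end{align}
\end{corollary}

We start with a crude bound. Let $B$ be deterministic and let $W$ be a centered Gaussian matrix with covariance norm at most $w^2$. Gaussian integration by parts gives $\E\|W\|^{2k}\le(\E\|W\|^2+2(k-1)w^2)\,\E\|W\|^{2k-2}$. Combining this with $|\det T|^2\le(\|T\|^2/N)^N$ and Minkowski's inequality, we find
\begin{align}
\label{hadamard}
\E|\det(B+W)|^2\le\left(\frac{2\|B\|^2+2\E\|W\|^2}{N}+4w^2\right)^N .
\end{align}
In particular $\E|\det X|^2\le(3K)^N$, so $\Lambda\ge N$.

Let $F(x)=\det(A+Y(x))$. By (H3), this polynomial has degree at most $r$ in the variables of each block. We average a fraction $s$ of the noise inside the logarithm and the rest outside:
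\begin{align}
Z_s(x)=\E|F(x+\sqrt s\,g)|^2,\qquad \phi(s)=\E\log Z_s(\sqrt{1-s}\,g),\qquad 0<s\le1 .
\end{align}
The function $Z_s(x)$ is a polynomial in $(s,x)$. Keeping only the top Hermite component of $F(x+\sqrt s\,g)$ shows that $Z_s(x)\ge c\,s^{\deg F}$ with $c>0$ independent of $x$ and $s$. We may therefore differentiate under the average. The heat equation $\partial_sZ_s=\frac12\Delta_xZ_s$ gives
\begin{align}
\label{derivative}
\phi'(s)=\E\left[\partial_s\log Z_s-\tfrac12\Delta_x\log Z_s\right]=\tfrac12\,\E|\nabla\log Z_s|^2,
\end{align}
with all terms evaluated at $\sqrt{1-s}\,g$. At the endpoints,
\begin{align}
\label{ends}
\phi(1)=\log\E|\det X|^2,\qquad \limsup_{s\downarrow0}\phi(s)\le\E\log|\det X|^2 .
\end{align}
The second relation is Fatou's lemma, since the integrands converge pointwise and are bounded above by a fixed polynomial in $g$.

We estimate \eqref{derivative} in two ways. The first uses only the smallness of the covariance.

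\begin{lemma}
\label{first}
For $0<s<1$ we have $\phi'(s)\le\dfrac{2}{sL}\big(N\log(10K)-\phi(s)\big)$.
\end{lemma}

\begin{proof}
Fix $x$ and a unit vector $e\in\R^m$. Write $g=\xi e+g'$ with $g'\perp e$, and expand in orthonormal Hermite polynomials:
\begin{align*}
f(\xi,g'):=F(x+\sqrt s\,g)=\sum_n F_n(g')h_n(\xi).
\end{align*}
The numbers $w_n=\E|F_n|^2/Z_s(x)$ sum to one. Put $\bar n=\sum_n nw_n$. We have $\sqrt s\,\partial_eZ_s=2\,\mathrm{Re}\,\E[\bar f\,\partial_\xi f]$ and $\E|\partial_\xi f|^2=\bar nZ_s$, so the Cauchy--Schwarz inequality gives
\begin{align}
\label{degree}
s\,|\partial_e\log Z_s(x)|^2\le4\bar n .
\end{align}

To bound $\bar n$ we amplify the noise in the direction $e$. Let $\zeta$ be an independent standard complex Gaussian. Since $\E_\xi h_n(\xi+t)=t^n/\sqrt{n!}$ and the monomials $\zeta^n/\sqrt{n!}$ are orthonormal,
\begin{align*}
Z_s(x)\sum_n w_nv^{-2n}=\E_{g',\zeta}\big|\E_\xi f(\xi+\zeta/v,g')\big|^2\le\E|\det(A+Y(x)+W)|^2,
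\end{align*}
where $W=\sqrt s\,Y(g)+\sqrt s\,\zeta\,Y(e)/v$. By (H1) and (H2), $\E\|W\|^2\le KN+1$, and the covariance norm of $W$ is at most $v^2+\frac12\le1$. Jensen's inequality on the left and \eqref{hadamard} on the right yield
\begin{align*}
L\bar n\le N\log\left(\frac{2\|A+Y(x)\|^2}{N}+8K\right)-\log Z_s(x).
\end{align*}
The right side does not depend on $e$, so in \eqref{degree} we may take $e$ along the gradient. Now average over $x=\sqrt{1-s}\,g$, using concavity of the logarithm and $\E\|A+Y(x)\|^2\le KN$.
\end{proof}

This bound is not integrable at $s=0$. The second one is, and it uses only the ranks.

\begin{lemma}
\label{second}
For $0<s\le\frac12$ we have $\phi'(s)\le CMr^2s^{-3/4}$.
\end{lemma}

\begin{proof}
We first show that a strictly positive polynomial $P$ of degree at most $d$, in any number of real variables, satisfies
\begin{align}
\label{kane}
\E|\nabla\log P(g)|^{1/2}\le Cd .
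\end{align}
Let $\tilde g$ be an independent copy of $g$ and put $p(t)=P(g\cos t+\tilde g\sin t)$. By rotation invariance, for each $t$ the ratio $p'(t)/p(t)$ has the law of $|\nabla\log P(g)|$ times an independent standard Gaussian. Also, $e^{idt}p(t)$ is a polynomial in $e^{it}$ with at most $2d$ roots $y_k$, so
\begin{align*}
|p'(t)/p(t)|^{1/2}\le\sqrt d+\sum_k|e^{it}-y_k|^{-1/2}.
\end{align*}
The integral $\int_0^{2\pi}|e^{it}-y|^{-1/2}dt$ is bounded uniformly in $y\in\C$. Averaging over $t$ proves \eqref{kane}.

Let $\nabla_\alpha$ be the gradient in block $\alpha$. If $e$ is supported in this block, then $\bar n\le r$ in \eqref{degree}. Hence $|\nabla_\alpha\log Z_s|^2\le4r/s$ everywhere. Condition on the other blocks and apply \eqref{kane}, with $d=2r$, to $Z_s(\sqrt{1-s}\,\cdot)$. This gives
\begin{align*}
\E|\nabla_\alpha\log Z_s|^2\le(4r/s)^{3/4}\,\E|\nabla_\alpha\log Z_s|^{1/2}\le Cr^2s^{-3/4}.
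\end{align*}
Summing over the blocks finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bound is Jensen's inequality. By Lemma \ref{first}, the function $s^{2/L}(N\log(10K)-\phi(s))$ is nondecreasing. Hence $\phi(1)-\phi(s)\le(s^{-2/L}-1)\Lambda$. Integrating Lemma \ref{second} over $(0,s)$ and using \eqref{ends}, we get for every $s\le\frac12$
\begin{align*}
\log\E|\det X|^2-\E\log|\det X|^2\le(s^{-2/L}-1)\Lambda+CMr^2s^{1/4}.
\end{align*}
Choose $s=e^{-4\epsilon L}\le\frac1{16}$. The right side is then at most $(e^{8\epsilon}-1)\Lambda+CN/L$. It remains to use $\epsilon\le1$, $N\le\Lambda$ and $1/L\le\epsilon/\log2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{spec}]
For $|z|\le R$, the matrix $X-z$ satisfies (H1)--(H3) with $K'=2K+2R^2$. Except at finitely many $z$ we have $\E e^{N(U-\overline U)}=1$, and so $\E(U-\overline U)_+\le1/N$. Theorem \ref{main} gives
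\begin{align*}
\E|U(z)-\overline U(z)|\le C\epsilon\big(\log(10K')-\overline U(z)\big)+2/N .
\end{align*}
The integral of $\log|z-\lambda|^2$ over any disc is at least $-\pi$. Since $\overline U\ge\E U$, it follows that $\int_{|z|\le R}\overline U\,d^2z\ge-\pi$. Integrate the last display over $|z|\le R$ and use $\int f\,d(\mu_X-\nu_X)=\frac1{4\pi}\int(U-\overline U)\Delta f\,d^2z$.
\end{proof}

\subsection{Comments and summary}

Identity \eqref{derivative} is the usual entropy formula for a Gaussian interpolation, familiar from stochastic localization \cite{ELDAN}. The rotation argument behind \eqref{kane} is due to Kane \cite{KANE}. The parameter $v$ is, up to a constant, that of \cite{BBVH}. The new ingredient is Lemma \ref{first}. The argument has three steps:
\begin{enumerate}
\item The cost of exchanging the logarithm and the average is the integrated squared gradient of $\log Z_s$.
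\item A large gradient forces $F$ to have a high effective degree in one Gaussian direction. Amplifying that direction by $1/v$ would then make the determinant larger than \eqref{hadamard} allows.
\item The last moments of the diffusion cost little, because $F$ has low degree in each block.
\end{enumerate}
The only lower bound on a determinant that we used is $\int\overline U\ge-\pi$, which holds because the characteristic polynomial is monic. This is why no nondegeneracy of the noise is needed.

\section{Relation to standard random matrix models}

In each of the following Gaussian models, $\mu_X-\nu_X\to0$ in the sense of Corollary \ref{spec}, provided that $N\to\infty$, $K$ stays bounded and $v\to0$.

\emph{Independent rows.} The rows serve as blocks, so $M=N$ and $r=1$. The covariance inside each row is arbitrary. This includes all variance profiles and the real/complex crossover of \cite{GRELA}, uniformly in the crossover parameter.

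\emph{Independent pairs $(X_{ij},X_{ji})$.} Block $i$ collects the pairs with $j\ge i$, so $M=N$ and $r=2$. This includes Hermitian, elliptic, complex symmetric and antisymmetric noise, with any profile and any source.

\emph{Correlated noise $\sum_{k=1}^d\Gamma_kG\,\Omega_k$.} Here $G$ has independent rows, $\Gamma_k,\Omega_k$ are deterministic and $d$ is bounded. Then $M=N$ and $r=d$. The case $d=1$ is the doubly correlated model of \cite{GRELA}.

\emph{Polynomials.} Let $P$ be a fixed noncommutative polynomial in independent matrices of the above types, deterministic matrices of norm $O(\sqrt N)$, and their adjoints. Repeated use of
\begin{align*}
\det\begin{pmatrix}T&B\\B'&1\end{pmatrix}=\det(T-BB')
\end{align*}
writes $\det(z-P)$ as the determinant of a matrix of size $dN$ that is affine in $z$ and in these matrices, with $d$ depending only on $P$. The new matrix is Gaussian, and for bounded $z$ its parameters $K,v,M,r$ change by bounded factors. Theorem \ref{main} applies to it, and the proof of Corollary \ref{spec} gives $\mu_P-\nu_P\to0$. The product of two deformed Ginibre matrices in \cite{GRELA} is the simplest instance.

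Finally, (H3) always holds with $M=1$ and $r=N$. No structure at all is therefore needed when $v$ is smaller than every power of $N$.

\section{Examples}

Example 1 evaluates the averaged determinant for an arbitrary variance profile and source. Example 2 deduces the asymptotic spectrum and extends it to non-Gaussian entries. Example 3 is a correlated model in which free probability gives the wrong answer and $\nu_X$ gives the right one. Example 4 shows that the condition $\epsilon\to0$ cannot be replaced by a small fixed bound on $\epsilon$.

\subsection{Arbitrary variance profile and source}

Let
\begin{align}
\label{profile}
X_{ij}=A_{ij}+\sqrt{s_{ij}}\,\xi_{ij},\qquad \|A\|^2+\sum_{i,j}s_{ij}\le KN,\qquad 0\le s_{ij}\le s_*,
\end{align}
where $0<s_*<1$ and the $\xi_{ij}$ are independent, with $\E\xi_{ij}=0$ and $\E|\xi_{ij}|^2=1$. Write $S=(s_{ij})$.

Let $c_{ij}$ be free circular elements of variance one in a von Neumann algebra with tracial state $\omega$. The free model is the matrix $\X$ with entries $A_{ij}+\sqrt{s_{ij}}\,c_{ij}$. Its Fuglede--Kadison determinant is $\Det\,\X=\exp((\Tr\otimes\omega)\log|\X|)$. Its Brown measure $\beta_X$ is the probability measure determined by
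\begin{align}
V(z):=\frac2N\log\Det(z-\X)=\int\log|z-w|^2\,d\beta_X(w);
\end{align}
see \cite{MINGOSPEICHER}. It is computed from the vector Dyson equation \eqref{dyson} below.

\begin{theorem}
\label{free}
Assume \eqref{profile}, and let $1/\theta$ be an integer with $10\le1/\theta\le N$. Then
\begin{align}
(\Det\,\X)^2\le\E|\det X|^2\le e^{CN\theta\log(1/\theta)}(\Det\,\X)^2+\big(s_*^{\theta}(K+1+\theta^{-4})\big)^N .
\end{align}
\end{theorem}

The lower bound belongs to the family of capacity inequalities for stable polynomials \cite{GURVITS,AOG}. For $A=0$, the link between capacity and $\Det\,\X$ was found in \cite{MAISPEICHER}. The upper bound combines Br\`egman's inequality with a covering argument of the kind used in mean-field approximations \cite{BASAK}.

\begin{proof}
\emph{The dual diffusion.} As in \cite{GRELA}, we add auxiliary variables to a block determinant. For $a,b\in(0,\infty)^N$, viewed as diagonal matrices, put
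\begin{align}
\label{extended}
\D(X;a,b)=\det\begin{pmatrix}a&X\\-X^\dagger&b\end{pmatrix}=\det b\,\det(a+Xb^{-1}X^\dagger)=\sum_{|I|=|J|}|\det X_{I^c,J^c}|^2a^Ib^J,
\end{align}
where $a^I=\prod_{i\in I}a_i$. The last form is affine in each of $X_{ij}$, $\bar X_{ij}$, $a_i$, $b_j$, and it shows that $\partial_{X_{ij}}\partial_{\bar X_{ij}}\D=\partial_{a_i}\partial_{b_j}\D$. Let $\overline\D_\tau$ be the average of $\D$ with the variances $\tau s_{ij}$. Averaging one entry at a time gives
\begin{align}
\label{dual}
\overline\D_\tau=\prod_{i,j}(1+\tau s_{ij}\partial_{a_i}\partial_{b_j})\,\D(A;a,b),\qquad \partial_\tau\overline\D_\tau=\sum_{i,j}s_{ij}\,\partial_{a_i}\partial_{b_j}\overline\D_\tau .
\end{align}

\emph{The inviscid equation.} Let $\mathcal M$ be the block matrix in \eqref{extended} built from the free model with variances $\tau s_{ij}$. Put $u^0(\tau,a,b)=\log\Det\,\mathcal M$. The real part of $\mathcal M$ is strictly positive, so $\mathcal R=\mathcal M^{-1}$ is a norm-convergent geometric series in $1-\mathcal M/t$ for large $t$. Thus $u^0$ is smooth in $(\sqrt\tau,a,b)$. With $j'=N+j$ we have
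\begin{align*}
\partial_{a_i}u^0=\omega(\mathcal R_{ii})\in(0,1/a_i],\qquad \partial_{b_j}u^0=\omega(\mathcal R_{j'j'})\in(0,1/b_j].
\end{align*}
Free integration by parts \cite{MINGOSPEICHER}, applied to the series, gives
\begin{align*}
\omega(c_{ij}\mathcal R_{j'i})=-\omega(c_{ij}^*\mathcal R_{ij'})=\sqrt{\tau s_{ij}}\;\omega(\mathcal R_{ii})\,\omega(\mathcal R_{j'j'}).
\end{align*}
Since $\partial_\tau u^0=\mathrm{Re}\,(\Tr\otimes\omega)(\mathcal R\,\partial_\tau\mathcal M)$, we arrive at
\begin{align}
\label{hj}
\partial_\tau u^0=\nabla_au^0\cdot S\nabla_bu^0,\qquad u^0(0,a,b)=\log\D(A;a,b).
\end{align}
Equations of this type for Brown measures appear in \cite{BGNTW,DHK}.

Fix $0<\eta\le1$, which also denotes the constant vector. Let $p=\nabla_au^0$ and $q=\nabla_bu^0$ at $(1,\eta,\eta)$. The gradient is constant along the characteristic $\dot a=-S\nabla_bu^0$, $\dot b=-S^T\nabla_au^0$ of \eqref{hj}. Following it back to $\tau=0$ gives
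\begin{align}
\label{dyson}
(p,q)&=\nabla_{a,b}\log\D(A;\eta+Sq,\eta+S^Tp),\\
\label{value}
u^0(1,\eta,\eta)&=\log\D(A;\eta+Sq,\eta+S^Tp)-p\cdot Sq .
\end{align}
As $\eta\downarrow0$, we have $e^{u^0(1,\eta,\eta)}\to(\Det\,\X)^2$ and $\overline\D_1(\eta,\eta)\to\E|\det X|^2$. It suffices to prove both bounds for these regularized quantities.

\emph{Lower bound.} A polynomial is stable if it does not vanish when all its variables have positive imaginary part. We use two facts about a real multi-affine stable polynomial $P$. For $t\ge0$, the polynomial $(1-t\partial_x\partial_y)P$ is stable or zero \cite{BB}. At every real point, $\partial_xP\,\partial_yP\ge P\,\partial_x\partial_yP$ \cite{BRANDEN}.

Up to sign, $\D(A;a,-b)$ is the determinant of $\mathrm{diag}(a,b)$ plus a Hermitian matrix, so it is stable. By \eqref{dual} and the first fact, so is $\overline\D_\tau(a,-b)$. By the second, $u=\log\overline\D_\tau$ satisfies $\partial_{a_i}\partial_{b_j}u\ge0$. Hence $\partial_\tau u\ge\nabla_au\cdot S\nabla_bu$, and $w=u-u^0$ obeys
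\begin{align*}
\partial_\tau w\ge\nabla_aw\cdot S\nabla_bu+\nabla_au^0\cdot S\nabla_bw .
\end{align*}
Solve $\dot a=-S\nabla_bu$, $\dot b=-S^T\nabla_au^0$ backwards from $(\eta,\eta)$ at $\tau=1$. On $\{a,b\ge\eta\}$ all components of these gradients lie in $[0,1/\eta]$. The solution therefore stays in this set and exists down to $\tau=0$. Along it $w$ is nondecreasing, and $w=0$ at $\tau=0$. Thus $w(1,\eta,\eta)\ge0$.

\emph{Upper bound.} By continuity we may assume that all $s_{ij}>0$. We write $\mathcal E$ for any factor bounded by $e^{CN\theta\log(1/\theta)}$. Expand $\D(A;\eta+a,\eta+b)=\sum_{I,J}d_{IJ}a^Ib^J$, where $d_{IJ}\ge0$. Put $y=S^Tp$ and $k_{ij}=p_is_{ij}/y_j$, so that every column of $k$ sums to one. By \eqref{dual},
\begin{align}
\label{matchings}
\overline\D_1(\eta,\eta)=\sum_{|I|=|J|}d_{IJ}\sum_{\pi:I\to J}\prod_{i\in I}s_{i\pi(i)}=\sum_{|I|=|J|}d_{IJ}\frac{y^J}{p^I}\sum_{\pi:I\to J}\prod_{i\in I}k_{i\pi(i)},
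\end{align}
where $\pi$ runs over bijections.

Call a pair $(i,j)$ heavy if $k_{ij}>\theta^4$. There are at most $N\theta^{-4}$ heavy pairs. If we divide their variances by $s_*$, then Hadamard's inequality and the independence of the rows bound the new value of $\E\det(\eta^2+XX^\dagger)$ by $(K+1+\theta^{-4})^N$. Consequently, the bijections that use more than $\theta N$ heavy pairs contribute at most $(s_*^\theta(K+1+\theta^{-4}))^N$ to \eqref{matchings}.

To treat the remaining bijections, let $k^\circ$ be $k$ with its heavy entries set to zero. For nonempty $J$ put $\lambda_i=\sum_{j\in J}k^\circ_{ij}$. Draw $\ell=\lceil\theta N\rceil$ independent uniform elements $j_1,\dots,j_\ell$ of $J$, and set $\hat\lambda_i=\frac{|J|}{\ell}\sum_tk^\circ_{ij_t}$. Then
\begin{align*}
\sum_i\hat\lambda_i\le|J|,\qquad \E\sum_i(\hat\lambda_i-\lambda_i)^2\le\frac{N^2\theta^4}{\ell}\le\theta^3N .
\end{align*}
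For each $J$ we can thus fix a sample such that $\lambda_i>\hat\lambda_i+\theta$ for at most $\theta N$ rows. For empty $J$ set $\hat\lambda=0$. As $J$ varies, $\hat\lambda$ takes at most $(N+1)\binom{N+\ell}{\ell}\le\mathcal E$ values.

Given a remaining bijection $\pi$, let $H\subset I$ consist of the rows that use a heavy pair or have $\lambda_i>\hat\lambda_i+\theta$. Then $|H|\le2\theta N$, so there are at most $\mathcal E$ possible sets $H$. Fix $I,J,H$. Summing over the values of $\pi$ on $H$ gives at most
\begin{align*}
\prod_{i\in H}\sum_jk_{ij}\le(N/|H|)^{|H|}\le\mathcal E .
\end{align*}
The sum over the other values is at most the permanent of a submatrix of $k^\circ$ with rows $I\setminus H$. Divide its row $i$ by $\hat\lambda_i+\theta$. Each row then has sum at most $1$ and entries at most $1/n$, where $n=\theta^{-3}$. Such a row is $1/n$ times a convex combination of zero-one vectors with at most $n$ ones.

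Br\`egman's inequality \cite{BREGMAN} bounds the permanent of a zero-one matrix with row sums $n_i\ge1$ by $\prod_i(n_i!)^{1/n_i}$. By multilinearity, our normalized permanent is at most $((n!)^{1/n}/n)^{|I\setminus H|}\le\mathcal Ee^{-|I|}$. Put $m_i=\hat\lambda_i+\theta+1_{\{i\in H\}}$ for $1\le i\le N$, and note that $\sum_im_i\le|I|+3\theta N$. The bijections with this $I,J,H$ therefore satisfy
\begin{align*}
\sum_\pi\prod_{i\in I}k_{i\pi(i)}\le\mathcal E\,e^{-\sum_im_i}\,m^I .
\end{align*}

Now fix $(\hat\lambda,H)$ and extend the sum in \eqref{matchings} to all $I,J$. This pair contributes at most
\begin{align*}
\mathcal E\,e^{-\sum_im_i}\,\D(A;\eta+m/p,\eta+y),
\end{align*}
with $m/p$ taken componentwise. By the middle form of \eqref{extended}, $\log\D$ is concave in $a$. Its tangent at $a=\eta+Sq$, together with \eqref{dyson} and \eqref{value}, gives
\begin{align*}
\log\D(A;\eta+m/p,\eta+y)\le\log\D(A;\eta+Sq,\eta+y)+p\cdot(m/p-Sq)=u^0(1,\eta,\eta)+\sum_im_i .
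\end{align*}
So each of the at most $\mathcal E$ pairs $(\hat\lambda,H)$ contributes at most $\mathcal Ee^{u^0(1,\eta,\eta)}$.
\end{proof}

\subsection{The spectrum for independent entries}

Theorem \ref{free} involves only two moments of the entries. To extend Theorem \ref{main} as well, we use the following condition.
\begin{itemize}
\item[(B)] Each $\xi_{ij}$ satisfies $\E|\xi_{ij}|^4\le\kappa$, and is either real with a density bounded by $\kappa$, or complex with a planar density bounded by $\kappa$.
\end{itemize}

\begin{theorem}
\label{brown}
Consider matrices \eqref{profile} with $N\to\infty$, $K$ fixed and $s_*\to0$. Suppose that all $\xi_{ij}$ are Gaussian, or that (B) holds with a fixed $\kappa$. Then for every smooth compactly supported $f$,
\begin{align}
\E\left|\int f\,d\mu_X-\int f\,d\beta_X\right|\to0 .
\end{align}
In particular, if $A=0$ and $S$ is doubly stochastic, then $\mu_X$ converges in probability to the uniform law on the unit disc.
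\end{theorem}

For such entries, the last statement covers periodic band matrices whose width tends to infinity arbitrarily slowly. In the non-Gaussian case we replace the diffusion by exposing one row at a time, as in \cite{BARVINOK}, and keep the amplification of Lemma \ref{first}.

\begin{proposition}
\label{rows}
Assume \eqref{profile}, (B) and $\E|\det X|^2>0$. Put $\Lambda_0=N\log(K+1)-\log\E|\det X|^2$. Then
\begin{align}
0\le\log\E|\det X|^2-\E\log|\det X|^2\le C_\kappa\frac{N+\Lambda_0}{\sqrt{\log(1/s_*)}} .
\end{align}
\end{proposition}

\begin{proof}
We first consider one row $\xi_1,\dots,\xi_N$. Let $w_0,\dots,w_N$ be vectors in a Hilbert space with $\sum_{j\ge0}|w_j|^2=1$. Put
\begin{align*}
T=\Big|w_0+\sum_{j\ge1}\xi_jw_j\Big|^2,\qquad \rho=\max_{|c|=1}\Big|\sum_{j\ge1}c_jw_j\Big|^2\le1 .
\end{align*}
We claim that
\begin{align}
\label{onerow}
-\E\log T\le C_\kappa\sqrt\rho .
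\end{align}
The Gram matrix of $w_1,\dots,w_N$ has operator norm $\rho$ and trace at most one. So its squared Hilbert--Schmidt norm and $\sum_{j\ge1}|\langle w_0,w_j\rangle|^2$ are both at most $\rho$. Expanding $T$ gives $\E T=1$ and $\mathrm{Var}\,T\le C_\kappa\rho$.

Next let $l=c_0+\sum_jc_j\xi_j$ be a scalar affine form with $\E|l|^2=1$, and put $\sigma^2=\sum_{j\ge1}|c_j|^2$. For independent vectors in $\R^d$, the maximum $\mathsf m$ of the density satisfies $\mathsf m(\sum_j\zeta_j)^{-2/d}\ge e^{-1}\sum_j\mathsf m(\zeta_j)^{-2/d}$ \cite{BC}. Consider the sum over the complex $\xi_j$, and the real and imaginary parts of the sum over the real $\xi_j$. One of these three has variance at least $\sigma^2/3$, so $\mathbb P(|l|\le t)\le C_\kappa t/\sigma$. If $\sigma\le\frac12$ and $t\le\frac14$, Chebyshev's inequality also gives the bound $4\sigma^2$. Hence $\mathbb P(|l|\le t)\le C_\kappa t^{2/3}$ for all $t$, and $\E|l|^{-1/4}\le C_\kappa$.

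Expansion in an orthonormal basis writes $T$ as a convex combination of such $|l|^2$. By convexity $\E T^{-1/8}\le C_\kappa$, so $\E\log^2T\le C_\kappa$. Therefore
\begin{align*}
-\E\log T=\E(T-1-\log T)\le\mathrm{Var}\,T+\big(\E\log^2T\big)^{1/2}\,\mathbb P(T<\tfrac12)^{1/2}\le C_\kappa\sqrt\rho,
\end{align*}
which is \eqref{onerow}.

Now expose the rows in an independent, uniformly random order. Let $Z^{(k)}$ be the conditional mean of $|\det X|^2$ after $k$ rows, and put $\Lambda_k=N\log(K+1)-\E\log Z^{(k)}$. Conditionally, $\psi=\det X/\sqrt{Z^{(k)}}$ is a unit vector in the tensor product, over the unexposed rows $i$, of the spaces with orthonormal bases $1,\xi_{i1},\dots,\xi_{iN}$. For each such row write $\psi=w_0+\sum_j\xi_{ij}w_j$, and let $\rho_i$ and $c^{(i)}$ be the corresponding maximum and maximizer. Exposing row $i$ multiplies $Z^{(k)}$ by the corresponding $T$. In particular \eqref{onerow} gives $\Lambda_k\le\Lambda_0+C_\kappa N$.

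In all unexposed rows replace $\xi_{ij}$ by $\xi_{ij}+\zeta_ic^{(i)}_j/\sqrt{s_*}$, with independent random signs $\zeta_i$. Let $\Pi_i$ be the orthogonal projection onto $\sum_j\bar c^{(i)}_j\xi_{ij}$ in the $i$th factor. These projections commute, and $\langle\psi,\Pi_i\psi\rangle=\rho_i$. By Jensen's inequality, the new conditional mean of $|\det X|^2$ is
\begin{align*}
Z^{(k)}\Big\langle\psi,\prod_i(1+\Pi_i/s_*)\,\psi\Big\rangle\ge Z^{(k)}s_*^{-\sum_i\rho_i}.
\end{align*}
The mean squared length of each row has grown by at most one. By Hadamard's and Jensen's inequalities, the expected logarithm of the left side is at most $N\log(K+1)$. Thus $\E\sum_i\rho_i\le\Lambda_k/\log(1/s_*)$.

The next row is uniform among the $N-k$ unexposed ones. So \eqref{onerow} yields
\begin{align*}
\Lambda_{k+1}-\Lambda_k\le C_\kappa\left(\frac{N+\Lambda_0}{(N-k)\log(1/s_*)}\right)^{1/2}.
\end{align*}
Sum over $0\le k<N$ and use $\Lambda_0\ge0$.
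\end{proof}

\begin{proof}[Proof of Theorem \ref{brown}]
For Gaussian entries, Corollary \ref{spec} applies with $M=N$, $r=1$ and $v^2=s_*$. Under (B), its proof applies with Proposition \ref{rows} in place of Theorem \ref{main}. It remains to show that $\overline U-V\to0$ in $L^1$ on each disc $|z|\le R$.

Fix $\theta$ and apply Theorem \ref{free} to $X-z$. Uniformly on the disc,
\begin{align*}
0\le\overline U-V\le C\theta\log(1/\theta)+(-t_N-V)_++\frac{\log2}{N},
\end{align*}
where $t_N=\theta\log(1/s_*)-\log(2K+2R^2+1+\theta^{-4})\to\infty$. Since $V$ is an average of the functions $\log|z-w|^2$, convexity gives $\int(-t_N-V)_+\,d^2z\le\pi e^{-t_N}$. Let $N\to\infty$ and then $\theta\to0$.

If $A=0$ and $S$ is doubly stochastic, summing over noncrossing pairings shows that $\X$ has the $*$-moments of a circular element. Its Brown measure is then uniform on the unit disc.
\end{proof}

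\subsection{A model in which the free prediction fails}

Theorem \ref{brown} does not extend to all models covered by Corollary \ref{spec}. Let $N=3k$, let $J_k$ be the nilpotent upper shift, and let $E_{k1}$ be the corner matrix unit. Put
\begin{align}
X=J_k\otimes1_3+\frac1N\,E_{k1}\otimes Q,\qquad Q=\begin{pmatrix}0&g_1&0\\g_2&0&g_1\\0&-g_2&0\end{pmatrix}.
\end{align}
The matrix $Q$ is a classical nilpotent pencil; see \cite{MOR}. Here $M=1$, $r=2$ and $v^2=2/N^2$, so $\epsilon\to0$. Since $X^k=N^{-1}1_k\otimes Q$ and $Q^3=0$, we have $\mu_X=\nu_X=\delta_0$.

The free model replaces $g_1,g_2$ by free standard semicircular elements $x_1,x_2$, turning $Q$ into an operator $\mathsf Q$ with
\begin{align*}
(\Tr\otimes\omega)(\mathsf Q^4)=2\,\omega\big((x_2x_1-x_1x_2)^2\big)=-4 .
\end{align*}
The Brown measure reproduces holomorphic moments, so that of $\mathsf Q$ is not $\delta_0$. It is the image of the Brown measure of the free model under $z\mapsto Nz^k$. The free model therefore places a fixed positive fraction of its mass near the unit circle, where $X$ has no eigenvalues.

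\subsection{A model in which the averaging fails}

Fix $0<c<1$, put $r=\lceil e^{ck}\rceil$ and $N=rk$, and let $k\to\infty$. With a single real Gaussian $g$, take
\begin{align}
X=1_r\otimes(J_k+e^{-k}gE_{k1}),\qquad \det(z-X)=(z^k-e^{-k}g)^r .
\end{align}
Then $K=1$, $M=1$, and $v^2=re^{-2k}$ tends to zero as a power of $N$. However, $\epsilon\to2c/(2-c)$, which is positive and can be made arbitrarily small.

All eigenvalues have modulus $e^{-1}|g|^{1/k}\to e^{-1}$. On the other hand, Jensen's inequality, the top Hermite coefficient and Minkowski's inequality give
\begin{align*}
\max\big(|z|^{2N},\,e^{-2N}r!\big)\le\E|z^k-e^{-k}g|^{2r}\le\big(|z|^k+e^{-k}\sqrt{2r}\big)^{2r}.
\end{align*}
Hence $\overline U\to\max(\log|z|^2,c-2)$, and $\nu_X$ concentrates on the circle of radius $e^{c/2-1}$. Thus ranks of size $v^{-o(1)}$ are admissible, while no fixed power of $1/v$ is admissible in general.

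\section{Conclusions}

For normalized Gaussian models with $\epsilon\to0$, the second moment of the characteristic polynomial determines the global eigenvalue distribution. Exact formulas for this moment, such as those of the diffusion method, thereby become statements about the spectrum. For independent entries with vanishing variances, the dual diffusion is governed to leading order by its inviscid limit. Under the distributional assumptions of Theorem \ref{brown}, the spectrum then follows the Brown measure for every normalized profile and source.

Several questions remain open here. For correlated noise and for polynomials we have not identified $\nu_X$ with a Brown measure, and Example 3 shows that this needs a further hypothesis. We do not know whether the restriction on the number of blocks in \eqref{eps} is necessary when $r$ is bounded. Discrete entries are not covered.

\end{document}
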